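\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mH}{\mathbb{H}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A short proof of the turnpike property]{A short proof of the turnpike property for linear quadratic problems with admissible control operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nguyen and Tr\'elat proved the exponential turnpike property for linear quadratic problems with an admissible, possibly unbounded, control operator. They assume a bounded coercive observation operator and two finite-time observability inequalities. We give a short proof of their theorem. It rests on an explicit sign-changing quadratic form of the state and the adjoint state, which decreases along a grid of times. No Riccati operator, infinite-horizon problem or approximation of the control operator is needed. The observation operator remains bounded but need not be coercive. Moreover, observability can be relaxed to a detectability inequality and an open-loop stabilizability condition, and these two conditions are necessary for the estimate that we obtain.
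\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting and main results}

The state space $\mH$ and the control space $\mU$ are real Hilbert spaces; in the complex case, take the real part of the scalar products. In both spaces we write $\ip{\cdot}{\cdot}$ and $|\cdot|$. Let $A$ generate a strongly continuous semigroup $(e^{tA})_{t\ge0}$ on $\mH$, let $C\in\cL(\mH)$, and let $B\in\cL(\mU,\cD(A^*)')$, where $\cD(A^*)$ carries the graph norm. Throughout, $B$ is \emph{admissible}: for each $\tau>0$, the map
$$
w\mapsto\Big(t\mapsto\int_0^te^{(t-r)A}Bw(r)\,dr\Big)
$$
is bounded from $L^2((0,\tau);\mU)$ to $C([0,\tau];\mH)$.

A \emph{trajectory} on $[s,t]$ is a pair $(\zeta,w)\in C([s,t];\mH)\times L^2((s,t);\mU)$ that solves $\zeta'=A\zeta+Bw$ weakly, that is,
\begin{equation}\label{weak}
\frac{d}{dr}\ip{\zeta}{\varphi}=\ip{\zeta}{A^*\varphi}+\ip{w}{B^*\varphi}\quad\text{on }(s,t)\qquad\forall\varphi\in\cD(A^*).
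\end{equation}
Equivalently, $\zeta$ is given in terms of $\zeta(s)$ and $w$ by Duhamel's formula (see \cite[Chapter 4]{TW09}).

Fix $x_0,z\in\mH$ and $T>0$. The \emph{dynamical problem} is to minimize
\begin{equation}\label{dyn}
\int_0^T\big(|Cx-z|^2+|u|^2\big)\,dt
\end{equation}
over the trajectories $(x,u)$ on $[0,T]$ with $x(0)=x_0$. The cost is a continuous, coercive and strictly convex function of $u$, so there is exactly one minimizer $(x_T,u_T)$. Its \emph{adjoint state} is the solution of $y_T'=-A^*y_T-C^*(Cx_T-z)$ with $y_T(T)=0$, namely
\begin{equation}\label{adj}
y_T(s)=\int_s^Te^{(r-s)A^*}C^*(Cx_T(r)-z)\,dr .
\end{equation}
The \emph{stationary problem} is to minimize
\begin{equation}\label{stat}
|Cx-z|^2+|u|^2\quad\text{over}\quad\mathcal Z=\{(x,u)\in\mH\times\mU:\ Ax+Bu=0\text{ in }\cD(A^*)'\}.
\end{equation}

We work under a detectability assumption and a stabilizability assumption: there exist $T_0,\kappa>0$ such that, for all $\tau\in[T_0,2T_0]$ and all $a\in\mH$,
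\begin{itemize}
\item[\bf(D)] $|e^{\tau A}a|\le\frac12|a|+\kappa\|Ce^{\cdot A}a\|_{L^2(0,\tau)}$;
\item[\bf(S)] some trajectory $(\zeta,w)$ on $[0,\tau]$ satisfies $\zeta(0)=a$, $|\zeta(\tau)|\le\frac12|a|$ and $\|w\|_{L^2(0,\tau)}\le\kappa|a|$.
\end{itemize}
Under the hypotheses of Nguyen and Tr\'elat \cite{NT25}, both hold even with $0$ in place of $\frac12$ (see Section \ref{sec-main}). We allow the terms $\frac12|a|$ because they do not lengthen the proof.

\begin{proposition}\label{pro-stat}
Assume {\rm(D)} and {\rm(S)}. For every $z\in\mH$, problem \eqref{stat} has a unique minimizer $(\bar x,\bar u)$, and there is a unique $\bar y\in\cD(A^*)$ such that
\begin{equation}\label{mult}
A^*\bar y=-C^*(C\bar x-z),\qquad B^*\bar y=-\bar u .
\end{equation}
\end{proposition}

Here is the main result.

\begin{theorem}\label{thm-main}
Assume {\rm(D)} and {\rm(S)}. There exist $c,\lambda>0$, depending only on $A$, $B$, $C$, such that for all $T>0$, all $x_0,z\in\mH$ and all $0\le s\le t\le T$,
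\begin{align}
|x_T(t)-\bar x|+|y_T(t)-\bar y|&\le c\big(e^{-\lambda t}|x_0-\bar x|+e^{-\lambda(T-t)}|\bar y|\big),\label{main1}\\
\|u_T-\bar u\|_{L^2(s,t)}&\le c\big(e^{-\lambda s}|x_0-\bar x|+e^{-\lambda(T-t)}|\bar y|\big).\label{main2}
\end{align}
\end{theorem}

It contains \cite[Theorem 1.1]{NT25}, which is the following statement with the extra assumptions $C^*C\ge\delta\,\mathrm{id}$ for some $\delta>0$, $\ker A\cap\ker C=\{0\}$, $\ker A^*\cap\ker B^*=\{0\}$ and $T>T_0$.

\begin{corollary}\label{cor-NT}
Assume that $(A,C)$ and $(A^*,B^*)$ are finite-time observable in some time $T_0>0$, that is, for some $\kappa_0>0$ and all $a\in\mH$, $\varphi\in\cD(A^*)$,\footnote{In \cite[Proposition 1.1]{NT25} the second inequality is printed with $e^{T_0A}$ in place of $e^{T_0A^*}$. We read this as a misprint, since the property named and used there is the observability of $(A^*,B^*)$.}
\begin{equation}\label{obs}
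|e^{T_0A}a|\le\kappa_0\|Ce^{\cdot A}a\|_{L^2(0,T_0)},\qquad
|e^{T_0A^*}\varphi|\le\kappa_0\|B^*e^{\cdot A^*}\varphi\|_{L^2(0,T_0)} .
\end{equation}
Then {\rm(D)} and {\rm(S)} hold, and there exist $c,\lambda>0$, depending only on $A$, $B$, $C$, such that for all $T>0$, $x_0,z\in\mH$ and $t\in[0,T]$,
$$
|x_T(t)-\bar x|+|y_T(t)-\bar y|+\|u_T-\bar u\|_{L^2(I_t)}\le c\big(|x_0-\bar x|+|\bar y|\big)\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),
$$
where $I_t$ is the interval with endpoints $t$ and $T-t$.
\end{corollary}

\begin{remark}\label{rem-classical}
The usual feedback notions also imply (D) and (S), for every large $T_0$. If $A+GC$ generates an exponentially stable semigroup for some $G\in\cL(\mH)$, then (D) follows from
$$
e^{\tau A}a=e^{\tau(A+GC)}a-\int_0^\tau e^{(\tau-r)(A+GC)}GCe^{rA}a\,dr .
$$
If a feedback $w=F\zeta$ with $F\in\cL(\mH,\mU)$ makes the system exponentially stable, then its closed-loop trajectories give (S).
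\end{remark}

\begin{remark}
Conditions (D) and (S) are necessary for \eqref{main1} (Proposition \ref{pro-nec}). Under these conditions, $\lambda$ can be taken to be any exponential decay rate of the infinite-horizon optimal semigroup, as in \cite[Remark 1.3]{NT25} (Proposition \ref{pro-rate}). Neither fact is used to prove Theorem \ref{thm-main}.
\end{remark}

\subsection{Literature review}

For bounded control operators, exponential turnpike estimates go back to Porretta and Zuazua \cite{PZ13}. Tr\'elat, Zhang and Zuazua \cite{TZZ18} obtained them under stabilizability and detectability, and also treated unbounded control operators when the semigroup is analytic. Both papers rely on Riccati equations. Guglielmi and Li \cite{GL24} found necessary conditions for bounded $B$, and asked in their Remark 3.11 what happens for unbounded operators.

Gr\"une, Schaller and Schiela \cite{GSS20} avoid Riccati equations by a multiplier method. According to \cite[Section 1.2]{NT25}, their extension to unbounded $B$ has a gap, caused by the domain of the closed-loop generator. By Remark \ref{rem-classical}, Theorem \ref{thm-main} gives the turnpike estimate for \eqref{dyn} under stabilizability and detectability with admissible $B$, and its proof involves no such generator. Yang \cite{Yang26} gives a Riccati-free proof by time-weighted energy estimates for a class of first-order hyperbolic systems. He allows unbounded observation and nonquadratic costs, which we do not, but his assumptions make the uncontrolled system exponentially stable.

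The closest work is \cite{NT25}, which contains the only proof known to us for general semigroups and admissible $B$ under \eqref{obs}. There, $y_T-\bar y-P(x_T-\bar x)$ is shown to evolve by the adjoint of the infinite-horizon optimal semigroup, $P$ being the value operator. This is done by regularizing $B$, using Riccati equations for the regularized problems, and passing to the limit in the stationary and the dynamical problems. The multiplier $\bar y$ is obtained there from long-time averages.

Several of our ingredients are known.
\begin{itemize}
\item The energy identity \eqref{energy} is combined with observability in \cite{PZ13} and \cite[Section 5]{NT25}, where it gives bounds that are uniform in $T$. In mean field games, the analogous identity is used to derive exponential decay \cite{CLLP13,CP21}.
\item Detecting hyperbolicity by a monotone indefinite quadratic form is a classical idea in dynamical systems \cite{DK74,Lew80}.
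\item Conditions of the type (D) and (S) come from Tr\'elat, Wang and Xu \cite{TWX20}.
\item The orthogonality argument in Section \ref{sec-stat} appears for bounded $B$ in \cite[Lemma 4.2]{GL24}.
\end{itemize}
What we add is the form \eqref{V} below, which turns the energy identity directly into the turnpike estimate.

\subsection{Main ideas of the proof}

We write the optimality system in a way that involves no unbounded operator. Let $(\xi,v)$ be a trajectory on $[0,T]$ and let $\eta\in C([0,T];\mH)$. We call $(\xi,v,\eta)$ an \emph{extremal} if, for all $0\le s\le t\le T$ and every trajectory $(\zeta,w)$ on $[s,t]$,
\begin{equation}\label{ext}
\ip{\eta(s)}{\zeta(s)}-\ip{\eta(t)}{\zeta(t)}=\int_s^t\big(\ip{C\xi}{C\zeta}+\ip{v}{w}\big)\,dr .
\end{equation}
This is a weak form of $\eta'=-A^*\eta-C^*C\xi$, $v=-B^*\eta$. The first variation of the cost shows that $(x_T-\bar x,u_T-\bar u,y_T-\bar y)$ is an extremal. Theorem \ref{thm-main} thus reduces to the following result.

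\begin{proposition}\label{pro-key}
Assume {\rm(D)} and {\rm(S)}. There exist $c,\lambda>0$ such that, for every $T>0$, every extremal on $[0,T]$ satisfies
\begin{equation}\label{key}
|\xi(t)|+|\eta(t)|\le c\big(e^{-\lambda t}|\xi(0)|+e^{-\lambda(T-t)}|\eta(T)|\big)\qquad\forall t\in[0,T].
\end{equation}
\end{proposition}

To prove it, we cut $[0,T]$ into intervals of length between $T_0$ and $2T_0$. On each of them $|\xi|$ contracts forward in time and $|\eta|$ contracts backward in time, up to errors controlled by the decrease of $\ip{\xi}{\eta}$. So, for $K$ large, the decrease of
\begin{equation}\label{V}
V=|\xi|^2-|\eta|^2+(K+1)\ip{\xi}{\eta}
\end{equation}
across each interval controls $|\xi|^2+|\eta|^2$, and hence $|V|$. The positive part of $V$ therefore decays geometrically forward in time, and its negative part decays geometrically backward in time. Finally, $V\le c|\xi|^2$ and $V\ge-c|\eta|^2$, so only the data $\xi(0)$ and $\eta(T)$ enter the estimate.

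\subsection{Organization of the paper}

Propositions \ref{pro-stat} and \ref{pro-key} are proved in Sections \ref{sec-stat} and \ref{sec-key}. Theorem \ref{thm-main} and Corollary \ref{cor-NT} are deduced in Section \ref{sec-main}. These three sections use only the facts recalled above and elementary Hilbert space theory. Appendix \ref{sec-app} treats the necessity of the assumptions and the decay rate.

We fix $T_0$ and $\kappa$ once and for all. The letter $c$ stands for positive constants that may vary from line to line and do not depend on $T$, $x_0$, $z$ or the trajectories considered.

\section{The stationary optimization problem}\label{sec-stat}

\subsection{Two estimates for trajectories}

Let $(\zeta,w)$ be a trajectory on $[s,t]$ with $t-s\le2T_0$. Write $\zeta=e^{(\cdot-s)A}\zeta(s)+\zeta^0$. Admissibility gives $\max_{[s,t]}|\zeta^0|\le c\|w\|_{L^2(s,t)}$, hence
\begin{equation}\label{wp}
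\max_{[s,t]}|\zeta|\le c\big(|\zeta(s)|+\|w\|_{L^2(s,t)}\big).
\end{equation}
If also $t-s\ge T_0$, apply (D) with $a=\zeta(s)$. Since $Ce^{(\cdot-s)A}a=C\zeta-C\zeta^0$, we get
\begin{equation}\label{det}
|\zeta(t)|\le\tfrac12|\zeta(s)|+c\big(\|C\zeta\|_{L^2(s,t)}+\|w\|_{L^2(s,t)}\big).
\end{equation}
Note that, by \eqref{wp}, the trajectory in (S) satisfies $\max|\zeta|+\|w\|_{L^2}\le c|a|$.

\subsection{Proof of Proposition \ref{pro-stat}}

Define the bounded operator $L:\cD(A^*)\to\mH\times\mU$ by $L\varphi=(A^*\varphi,B^*\varphi)$. By definition, $\mathcal Z=(\operatorname{ran}L)^\perp$.

Each $(x,u)\in\mathcal Z$ is a constant trajectory, so \eqref{det} gives $|x|\le c(|Cx|+|u|)$. Thus the map $(x,u)\mapsto(Cx,u)$ is injective on the closed subspace $\mathcal Z$ and has closed image. Projecting $(z,0)$ onto this image, we find that \eqref{stat} has a unique minimizer, and that $\ip{C\bar x-z}{Cx}+\ip{\bar u}{u}=0$ for all $(x,u)\in\mathcal Z$. In other words,
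\begin{equation}\label{euler}
\big(C^*(C\bar x-z),\bar u\big)\in\mathcal Z^\perp=\overline{\operatorname{ran}L}.
\end{equation}

Given $\varphi\in\cD(A^*)$, let $(\zeta,w)$ be provided by (S) with $a=\varphi$ and $\tau=T_0$. Integrating \eqref{weak} gives
$$
|\varphi|^2=\ip{\zeta(T_0)}{\varphi}-\int_0^{T_0}\big(\ip{\zeta}{A^*\varphi}+\ip{w}{B^*\varphi}\big)\,dr\le\tfrac12|\varphi|^2+c|\varphi|\,\|L\varphi\| .
$$
Hence $\|\varphi\|_{\cD(A^*)}\le c\|L\varphi\|$, so $L$ is injective with closed range. By \eqref{euler}, exactly one $\bar y\in\cD(A^*)$ satisfies \eqref{mult}. \qed

\section{Proof of Proposition \ref{pro-key}}\label{sec-key}

Let $(\xi,v,\eta)$ be an extremal on $[0,T]$, and set $E(s,t)=\int_s^t(|C\xi|^2+|v|^2)\,dr$. Taking $(\zeta,w)=(\xi,v)$ in \eqref{ext} gives the energy identity
\begin{equation}\label{energy}
E(s,t)=\ip{\xi(s)}{\eta(s)}-\ip{\xi(t)}{\eta(t)} .
\end{equation}

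\emph{Step 1: estimates on one interval.} Let $0\le t-s\le2T_0$ and $r\in[s,t]$. Use \eqref{ext} on $[r,t]$ with the uncontrolled trajectory that starts from $\eta(r)$. This gives $|\eta(r)|^2\le c|\eta(r)|\big(|\eta(t)|+E(s,t)^{1/2}\big)$. Together with \eqref{wp} for $\xi$, we obtain
\begin{equation}\label{local1}
\max_{[s,t]}\big(|\xi|^2+|\eta|^2\big)\le c\big(|\xi(s)|^2+|\eta(t)|^2+E(s,t)\big).
\end{equation}
Suppose that also $t-s\ge T_0$. Use \eqref{ext} on $[s,t]$ with the trajectory given by (S) for $a=\eta(s)$, shifted in time. This gives $|\eta(s)|^2\le|\eta(s)|\big(\frac12|\eta(t)|+cE(s,t)^{1/2}\big)$. Together with \eqref{det} for $\xi$ and the inequality $(\frac12p+q)^2\le\frac12p^2+2q^2$, we obtain
\begin{equation}\label{local2}
|\xi(t)|^2+|\eta(s)|^2\le\tfrac12\big(|\xi(s)|^2+|\eta(t)|^2\big)+KE(s,t),
\end{equation}
where $K>0$ is independent of $s$, $t$, $T$ and the extremal.

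\medskip
\emph{Step 2: the case $T\ge T_0$.} Let $n=\lfloor T/T_0\rfloor$ and $t_j=jT/n$, so that $T_0\le t_{j+1}-t_j\le2T_0$. Define $V$ by \eqref{V}, and set $V_j=V(t_j)$. For $0\le j<n$, \eqref{energy} and \eqref{local2} give
\begin{align*}
V_j-V_{j+1}&=|\xi(t_j)|^2+|\eta(t_{j+1})|^2-|\xi(t_{j+1})|^2-|\eta(t_j)|^2+(K+1)E(t_j,t_{j+1})\\
&\ge\tfrac12\big(|\xi(t_j)|^2+|\eta(t_{j+1})|^2\big)+E(t_j,t_{j+1}).
\end{align*}
Hence, by \eqref{local1},
\begin{equation}\label{drop}
\max_{[t_j,t_{j+1}]}\big(|\xi|^2+|\eta|^2\big)\le c\,(V_j-V_{j+1}).
\end{equation}
Since $|V|\le c(|\xi|^2+|\eta|^2)$, there is a constant $\theta\in(0,1)$ such that $V_j-V_{j+1}$ is at least $(1-\theta)|V_j|$ and at least $(1-\theta)|V_{j+1}|$. Whatever the signs of $V_j$ and $V_{j+1}$, it follows that
$$
V_{j+1}\le\theta V_j\qquad\text{and}\qquad-V_j\le\theta\,(-V_{j+1}).
$$
By Young's inequality, $V_0\le c|\xi(0)|^2$ and $-V_n\le c|\eta(T)|^2$. Iterating, we get
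$$
V_j\le c\,\theta^j|\xi(0)|^2\qquad\text{and}\qquad-V_{j+1}\le c\,\theta^{n-j-1}|\eta(T)|^2 .
$$
Define $\lambda>0$ by $\theta=e^{-4\lambda T_0}$. For $t\in[t_j,t_{j+1}]$ we have $\theta^{j+1}\le e^{-2\lambda t}$ and $\theta^{n-j}\le e^{-2\lambda(T-t)}$. Inserting these bounds into \eqref{drop} proves \eqref{key}.

\medskip
\emph{Step 3: the case $T<T_0$.} Let $m=|\xi(0)|+|\eta(T)|$ and $N=\max_{[0,T]}(|\xi|+|\eta|)$. By \eqref{energy}, $E(0,T)\le mN$. Then \eqref{local1} gives $N^2\le c(m^2+mN)$, so $N\le cm$. This implies \eqref{key}, because both exponentials are at least $e^{-\lambda T_0}$. \qed

\section{Proofs of Theorem \ref{thm-main} and Corollary \ref{cor-NT}}\label{sec-main}

\subsection{Proof of Theorem \ref{thm-main}}

Set $(\xi,v,\eta)=(x_T-\bar x,u_T-\bar u,y_T-\bar y)$. As $(\bar x,\bar u)$ is a constant trajectory, $(\xi,v)$ is a trajectory. We check \eqref{ext}.

Let $(\zeta,w)$ be a trajectory on $[s,T]$, and let $\zeta^0=\zeta-e^{(\cdot-s)A}\zeta(s)$. Extended by zero, $(\zeta^0,w)$ is a trajectory on $[0,T]$ that starts from $0$. The derivative of the cost \eqref{dyn} at $(x_T,u_T)$ in this direction vanishes, and $y_T$ is given by \eqref{adj}. Therefore
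\begin{align*}
0&=\int_s^T\big(\ip{Cx_T-z}{C\zeta^0}+\ip{u_T}{w}\big)\,dr,\\
\ip{y_T(s)}{\zeta(s)}&=\int_s^T\ip{Cx_T-z}{Ce^{(r-s)A}\zeta(s)}\,dr .
\end{align*}
The sum of these two identities is
\begin{equation}\label{var}
\ip{y_T(s)}{\zeta(s)}=\int_s^T\big(\ip{Cx_T-z}{C\zeta}+\ip{u_T}{w}\big)\,dr .
\end{equation}
Now let $(\zeta,w)$ be a trajectory on $[s,t]$, and continue it to $[s,T]$ with zero control. Subtracting \eqref{var} at time $t$ from \eqref{var} at time $s$ gives
$$
\ip{y_T(s)}{\zeta(s)}-\ip{y_T(t)}{\zeta(t)}=\int_s^t\big(\ip{Cx_T-z}{C\zeta}+\ip{u_T}{w}\big)\,dr .
$$
By \eqref{weak} with $\varphi=\bar y$ and by \eqref{mult}, the same identity holds with $(\bar x,\bar u,\bar y)$ in place of $(x_T,u_T,y_T)$. The difference of the two is \eqref{ext}.

Since $\xi(0)=x_0-\bar x$ and $\eta(T)=-\bar y$, Proposition \ref{pro-key} gives \eqref{main1}. By \eqref{energy},
$$
\|v\|_{L^2(s,t)}^2\le|\xi(s)|\,|\eta(s)|+|\xi(t)|\,|\eta(t)| .
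$$
By \eqref{main1}, each of the four factors on the right is at most $c\big(e^{-\lambda s}|x_0-\bar x|+e^{-\lambda(T-t)}|\bar y|\big)$. This proves \eqref{main2}. \qed

\subsection{Proof of Corollary \ref{cor-NT}}

The first inequality in \eqref{obs} implies (D), since $|e^{\tau A}a|\le c|e^{T_0A}a|$ for $\tau\in[T_0,2T_0]$.

The second implies (S) by the classical duality between observability and null controllability, which we recall. Let $\Phi w=\int_0^{T_0}e^{(T_0-r)A}Bw(r)\,dr$, so that $\Phi^*\varphi=B^*e^{(T_0-\cdot)A^*}\varphi$ for $\varphi\in\cD(A^*)$. By \eqref{obs}, the linear form $\Phi^*\varphi\mapsto-\ip{a}{e^{T_0A^*}\varphi}$ is well defined on $\Phi^*(\cD(A^*))$ and has norm at most $\kappa_0|a|$. The Riesz theorem yields $w$ with $\|w\|_{L^2(0,T_0)}\le\kappa_0|a|$ and $e^{T_0A}a+\Phi w=0$. Extended by zero to $(0,\tau)$, this control gives (S) with $\zeta(\tau)=0$.

Theorem \ref{thm-main} therefore applies. With $d=\min(t,T-t)$ we have $I_t=(d,T-d)$ and $e^{-\lambda d}\le e^{-\lambda t}+e^{-\lambda(T-t)}$. So \eqref{main1} and \eqref{main2} give the stated estimate. \qed

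\appendix

\section{Necessity of the assumptions and the decay rate}\label{sec-app}

\subsection{Necessity}

When $z=0$, the zero triple solves \eqref{stat} and \eqref{mult}. For this triple, \eqref{main1} at $t=T$ reads $|x_T(T)|\le ce^{-\lambda T}|x_0|$. This special case already forces our assumptions.

\begin{proposition}\label{pro-nec}
Suppose that there are $c,\lambda>0$ such that, for $z=0$, one has $|x_T(T)|\le ce^{-\lambda T}|x_0|$ for all $x_0\in\mH$ and all large $T$. Then {\rm(D)} and {\rm(S)} hold for some $T_0,\kappa>0$.
\end{proposition}

\begin{proof}
Choose $T_0$ so large that $|x_\tau(\tau)|\le\frac12|x_0|$ for all $\tau\ge T_0$. Let $\tau\in[T_0,2T_0]$ and $x_0=a$. Comparison with the zero control gives
$$
\|u_\tau\|_{L^2(0,\tau)}\le\|Ce^{\cdot A}a\|_{L^2(0,\tau)}\le c|a| ,
$$
so $(x_\tau,u_\tau)$ is a trajectory as required in (S). By Duhamel's formula and admissibility, $|e^{\tau A}a|\le|x_\tau(\tau)|+c\|u_\tau\|_{L^2(0,\tau)}$, and (D) follows.
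\end{proof}

\subsection{The decay rate}

By concatenating trajectories given by (S), we see that every $a\in\mH$ is the initial state of a trajectory on $[0,\infty)$ with $\int_0^\infty(|C\zeta|^2+|w|^2)\,dr<\infty$. Under this finite cost condition, the following facts are known \cite{FLT88}. The cost has a unique minimizer $(\zeta_a,w_a)$ among the trajectories that start from $a$. The minimum is $\ip{Pa}{a}$, with $P\in\cL(\mH)$ symmetric and nonnegative. Finally, $\zeta_a(t)=S(t)a$ for a strongly continuous semigroup $(S(t))_{t\ge0}$.

\begin{proposition}\label{pro-rate}
Assume {\rm(D)} and {\rm(S)}, and let $M,\mu>0$ be such that $\|S(t)\|\le Me^{-\mu t}$ for all $t\ge0$. Then \eqref{main1} and \eqref{main2} hold with $\lambda=\mu$ and a constant $c$ that also depends on $M$ and $\mu$.
\end{proposition}

\begin{proof}
By Section \ref{sec-main}, it suffices to prove \eqref{key} with $\lambda=\mu$. On the space of trajectories on $[s,t]$, consider the quadratic form
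$$
(\zeta,w)\mapsto\int_s^t\big(|C\zeta|^2+|w|^2\big)\,dr+\ip{P\zeta(t)}{\zeta(t)}-\ip{P\zeta(s)}{\zeta(s)} .
$$
By dynamic programming, it is nonnegative and vanishes at $(\zeta_a,w_a)$. Its bilinear form therefore vanishes when one argument is $(\zeta_a,w_a)$. This says that $(\zeta_a,w_a,P\zeta_a)$ is an extremal.

Let $(\xi,v,\eta)$ be an extremal on $[0,T]$. The extremal $(\zeta_a,w_a,P\zeta_a)$ with $a=\xi(0)$ satisfies $|\zeta_a(t)|+|P\zeta_a(t)|\le ce^{-\mu t}|\xi(0)|$. Subtracting it changes $\eta(T)$ by at most $ce^{-\mu T}|\xi(0)|$, and $e^{-\mu(T-t)}e^{-\mu T}\le e^{-\mu t}$. So we may assume that $\xi(0)=0$.

Set $h=\eta-P\xi$. Proposition \ref{pro-key} gives $|h(T)|\le c|\eta(T)|$. For $t\in[0,T]$ and any $a\in\mH$, consider on $[t,T]$ the two extremals $(\xi,v,\eta)$ and $(\zeta_a,w_a,P\zeta_a)(\cdot-t)$. Write \eqref{ext} for each of them, tested against the trajectory of the other. The integrals coincide, so
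$$
\ip{h(t)}{a}=\ip{h(T)}{S(T-t)a}.
$$
This is the identity of \cite[Proposition 1.3]{NT25}. It gives $|h(t)|\le ce^{-\mu(T-t)}|\eta(T)|$.

Since $\xi(0)=0$, applying \eqref{wp} for times up to $T_0$ and \eqref{det} for later times gives
$$
\max_{[0,t]}|\xi|\le\tfrac12\max_{[0,t]}|\xi|+cE(0,t)^{1/2}.
$$
Hence, by \eqref{energy} and $P\ge0$,
$$
|\xi(t)|^2\le cE(0,t)=-c\ip{\xi(t)}{h(t)+P\xi(t)}\le c|\xi(t)|\,|h(t)| .
$$
Thus $|\xi(t)|+|\eta(t)|\le c|h(t)|\le ce^{-\mu(T-t)}|\eta(T)|$, as required.
\end{proof}

\end{document}
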